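# Searching for Arms with Nested Brownian Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker studies correlated arms and then commits irreversibly to one of them. The value of an arm is a sum of attributes, which the arms share along a hierarchy. Studying an attribute has a flow cost and moves its estimate as a driftless Brownian motion. We solve this problem exactly, for any finite number of arms and any depth of the hierarchy, under a restriction on relative costs. The restriction holds, for example, if the cost per unit of variance takes at most two values, or varies by a factor of at most 4/3. It is optimal to study the attribute that maximizes $p(1-p)$ divided by this cost, where $p$ is the probability that the option eventually chosen has the attribute. These probabilities solve a static concave program, which we construct. The solution extends to stationary costly search for new, independent families of arms and, without search, to discounted lognormal values.

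## 1 Introduction

The alternatives that search turns up are usually related. Products share a technology and a brand, candidates share a training program, and research projects share a method. The decision maker must therefore choose how broad a question to ask. She can investigate a whole category, a subcategory, or a single alternative. She must also decide when to commit and when to look elsewhere.

Fershtman and Pavan (2019) show that an index policy balances experimentation and search when arms evolve independently, and they identify two obstacles to going further. First, a set of dependent arms is a "meta arm", whose best use depends on what else is available. Second, irreversible choice can destroy indexability. Their sufficient condition for the second problem requires, roughly, that the value of committing to an arm never fall once commitment is possible. This excludes gradual learning.

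This paper solves a model in which both obstacles are present. Each attribute belongs to a set of arms, and any two such sets are nested or disjoint. The estimate of an attribute follows a Brownian motion while it is studied. Attributes can be studied in any order, and commitment is possible at any time.

Under a restriction on relative costs (Condition 1), the optimal rule is simple. Each attribute poses a yes-or-no question: will the option finally chosen have it? The decision maker studies the attribute for which the variance of the answer, divided by the cost of information, is highest. With equal costs, she studies the attribute that divides her own eventual choice most evenly, as in a game of twenty questions.

The rule refers to the choice probabilities that it generates, so the main task is to find them. We construct a concave function $H$ on the simplex such that the probabilities maximize the expected current value of the chosen option plus $H$. The Hessian of $H$ comes from a finite recursion on the hierarchy. If new families of arms can be drawn from a stationary technology, search enters this program as one more option.

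Section 2 presents the model and Section 3 solves it. Section 4 adds search, Section 5 treats discounting, and Section 6 concludes. The Appendix contains the remaining proofs.

**Related literature.** Whittle (1980) and Glazebrook (1979) extend the theorem of Gittins and Jones (1974) to arms with internal decisions or commitment options, under conditions that make the use of an arm independent of its competitors. Doval (2018) shows what can go wrong otherwise. For general independent meta arms with costly inspection, Chawla, Christou and Dang (2025) guarantee a fraction $1-1/e$ of the optimum.

Keller and Oldale (2003), Boodaghians et al. (2020) and Zhang (2026) obtain index or threshold policies on trees. In those models a node can be inspected only after its parent, and an inspection is not resumed. Here learning is never complete, and attention moves both up and down the hierarchy.

The Brownian technology goes back to Roberts and Weitzman (1981) and Branco, Sun and Villas-Boas (2012). The closest paper is Ke, Shen and Villas-Boas (2016), which solves the two-product problem and examines extensions to correlated, heterogeneous and more numerous products. Ke and Villas-Boas (2019) treat two alternatives with binary values. Ke et al. (2020) let all alternatives be observed in parallel. Liang, Mu and Syrgkanis (2022) allow correlated sources, with a one-dimensional payoff-relevant state. Our contribution is an exact solution for many arms with shared attributes.

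The form of the static program is that of perturbed utility (Fudenberg, Iijima and Strzalecki, 2015). Verifying a switching rule by concavity along each feasible direction is an idea found in Mandelbaum, Shepp and Vanderbei (1990) and Braverman et al. (2013).

## 2 Model

**Arms and attributes.** There is a finite set $\Omega$ of at least two *options*. It consists of the arms and possibly an outside option. Each attribute $e$ in a finite set $E$ belongs to the options in a set $A_e\subseteq\Omega$. We assume throughout that:

- any two of the sets $A_e$ are nested or disjoint;
- no two options have the same set of attributes.

Let $y\in\mathbb R^\Omega$ be the initial expected values. At time $t$ the expected values are
$$Y(t)=y+\sum_e X_e(t)\,\mathbf 1_{A_e},$$
where $X_e$ is the accumulated news about attribute $e$. Studying $e$ costs $c_e>0$ and produces variance $\sigma_e^2>0$, both per unit of time. Its *information cost* is $\lambda_e=2c_e/\sigma_e^2$.

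**Policies.** A policy consists of the following objects on a filtered probability space:

1. Continuous, adapted, nondecreasing study times $T_e$, starting at zero, with $\sum_eT_e(t)=t$.
2. Continuous martingales $X_e$, starting at zero, with $\langle X_e\rangle=\sigma_e^2T_e$ and $\langle X_e,X_f\rangle=0$ for $e\ne f$.
3. A stopping time $\tau$ with finite mean, at which one option is chosen irreversibly.

This definition permits arbitrarily fast alternation between attributes. The value of the problem is
$$V(y)=\sup\ \mathbb E\Big[\max_\omega Y_\omega(\tau)-\sum_ec_eT_e(\tau)\Big].$$

**Sides and costs.** A *side* is a nonempty proper subset of $\Omega$ equal to some $A_e$ or to its complement. For a side $A$, let $\lambda_A=\lambda_{A^c}$ be the least information cost of an attribute that generates it.

**Condition 1.** Whenever $F,F'$ are disjoint sides contained in a side $A$, and $D$ is a side disjoint from $A$,
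$$\lambda_A\ge\lambda_D\qquad\text{or}\qquad\lambda_A\le\max\{\lambda_F,\ \lambda_{F'},\ \tfrac23(\lambda_F+\lambda_{F'})\}.$$

### 2.1 Discussion

Condition 1 holds in each of the following cases.

1. *Two cost levels.* The hierarchy is arbitrary and $\lambda_e$ takes at most two values. If $\lambda_A<\lambda_D$, then $\lambda_A$ is the lower value.
2. *Moderate heterogeneity.* The hierarchy is arbitrary and $\max_e\lambda_e\le\frac43\min_e\lambda_e$.
3. *Heterogeneous arms.* The hierarchy is arbitrary, all shared attributes have the same information cost, and the costs of the arm-specific attributes are all weakly above it or all weakly below it. If $A^c$ is a singleton, then $D=A^c$. Otherwise $\lambda_A$ is the common cost.
4. *Successive upgrades.* The sets $A_e$ form a chain and costs are arbitrary. No side then contains two disjoint sides.

The condition also holds when no attribute is shared, because then $D=A^c$.

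## 3 Optimal policy and dynamics

### 3.1 An example

There are an outside option $0$ and two categories of arms, $\{1,2\}$ and $\{3,4\}$. Each category and each arm has an attribute, and all information costs are equal. Choose $y$ so that options $0,\dots,4$ are eventually chosen with probabilities $(0.10,0.35,0.25,0.20,0.10)$. We show below that every strictly positive probability vector arises from some $y$.

The results below prescribe studying the first category, whose probability is $0.6$, for as long as that probability stays between $3/7$ and $12/19$. At the lower threshold the decision maker turns to the second category. At the upper threshold she turns to the specific attribute of arm 1. Thus good news, as well as bad news, makes her leave the attribute she is studying.

### 3.2 Optimal policy

Theorem 1 shows that the gradient $p(y)=\nabla V(y)$ exists and is a probability vector. Write $p(A)=\sum_{\omega\in A}p_\omega$. The *index* of attribute $e$ is
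$$I_e=\frac{p(A_e)\,(1-p(A_e))}{\lambda_e}.\tag{1}$$
The index of a side $A$ is defined in the same way, using $\lambda_A$.

**Definition 1.** An *index policy* first discards the options with $p_\omega(y)=0$. From then on, $p$ refers to the problem with the remaining options. The policy studies only attributes of highest index, meaning that $\sum_e\int(\max_fI_f-I_e)\,dT_e=0$. It commits to $\omega$ as soon as $p_\omega(Y(t))=1$.

**Theorem 1.** *In the model of Section 2, suppose Condition 1 holds.*

*(i) There is a continuous, strictly concave function $H$ on the simplex $\Delta(\Omega)$, constructed below from the sides and their costs, such that*
$$V(y)=\max_{p\in\Delta(\Omega)}\{p\cdot y+H(p)\}.$$
*The function $V$ is continuously differentiable, and its gradient is the maximizer.*

*(ii) An index policy exists. Every index policy stops in finite expected time, is optimal, and chooses each option $\omega$ with probability $p_\omega(y)$.*

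### 3.3 Proof of Theorem 1

Step 1 studies collections of sides with equal indices. Step 2 uses them to build the Hessian of $H$. Step 3 verifies optimality.

**Step 1.** A side *cuts* a set if both the side and its complement meet that set. Nesting implies that, for any sides $A$ and $B$,
$$A\text{ does not cut both }B\text{ and }B^c.\tag{2}$$

A *frame* $\mathcal B$ is a nonempty collection of pairwise disjoint sides, called *blocks*, whose union leaves a nonempty *center* $C$. A side is *outer* if it cuts no block and neither it nor its complement is a block. By (2), every side that cuts $C$ is outer.

**Lemma 1.** *For each frame and each level $\ell\in(0,1)$, there is a unique vector of positive shares $(\pi_B(\ell))_{B\in\mathcal B}$ with sum $\ell$ such that $\pi_B(1-\pi_B)/\lambda_B$ has the same value $J(\ell)$ for every block. The shares are smooth in $\ell$, and:*

*(a) $\ell/J(\ell)$ and each $\pi_B(\ell)/(1-\ell)$ are nondecreasing.*

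*(b) $\Lambda_{\mathcal B}(\ell)\equiv\ell(1-\ell)/J(\ell)$ is nonincreasing, and is strictly decreasing if there are at least two blocks.*

*(c) The largest share belongs to a fixed block $D$ and is strictly increasing. While $\pi_D<1/2$, all shares are strictly increasing. Once $\pi_D\ge1/2$, $J$ and all other shares are decreasing.*

The proof is in the Appendix. Part (b) says that the blocks together act as one side, whose information cost $\Lambda_{\mathcal B}$ falls as its probability rises.

Fix positive masses $q$ on $C$. Let $P_\ell$ give probability $\pi_B(\ell)$ to each block and spread $1-\ell$ over $C$ in proportion to $q$. For a side $A$ that cuts no block, put $\theta=q(A\cap C)/q(C)$ and
$$\Phi_A(\ell)=\frac{P_\ell(A)(1-P_\ell(A))}{J(\ell)},\qquad \Xi_A(\ell)=\Phi_A(\ell)-\frac{(1-\ell)\theta(1-\theta)}{J(\ell)}.$$
The index of $A$ under $P_\ell$ is at most $J$ exactly when $\Phi_A\le\lambda_A$. We call $A$ *tied* if equality holds. Note that $J\,\Xi_A$ is the variance of the conditional expectation of $\mathbf 1_A$ given the partition into the blocks and the center.

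**Lemma 2.** *Let $A$ be outer. Either $\Phi_A>\lambda_A$ on $(0,1)$, or there is $\ell_A\in[0,1)$ such that $\Phi_A>\lambda_A$ below $\ell_A$ and $\Phi_A<\lambda_A$ above it. In the second case:*

*(a) If $A$ cuts $C$, then $\ell_A>0$ and $\Phi_A'(\ell_A)<0$.*

*(b) The ratio $(\lambda_A-\Xi_A(\ell))/(1-\ell)$ is nondecreasing on the interval where $\Phi_A\le\lambda_A$.*

The proof is in the Appendix. It is the only argument that uses Condition 1 directly.

**Step 2.** Call a level *admissible* for a frame if $\Phi_A\le\lambda_A$ for every outer side. Given a strictly positive $p\in\Delta(\Omega)$, we divide $\Omega$ recursively. The masses on each center are those of $p$.

*Start.* Choose a side $A$ of highest index $J$. Record the division of $\Omega$ into $A$ and $A^c$, with weight $J$. Continue with the frames $\{A\}$ and $\{A^c\}$. Their levels $p(A)$ and $p(A^c)$ are admissible.

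*Recursion.* Take a frame $\mathcal B$ that has an admissible level. If its center $C$ is a singleton, stop. Otherwise some side cuts $C$, so Lemma 2 gives a least admissible level $\ell^*>0$. Choose an outer side $A$ that is tied at $\ell^*$. If $A$ cuts $C$, record the resulting division of $C$, with weight $J(\ell^*)$. For each $S\in\{A,A^c\}$ that meets $C$, continue with the frame
$$\mathcal B_S=\{B\in\mathcal B:B\subseteq S\}\cup\{S^c\},$$
whose center is $C\cap S$.

Under $P_{\ell^*}$, all blocks of $\mathcal B_S$ have index $J(\ell^*)$. By uniqueness in Lemma 1, their probabilities are the shares of $\mathcal B_S$ at the *entry level* $1-P_{\ell^*}(C\cap S)$. Every outer side of $\mathcal B_S$ is outer for $\mathcal B$, so the entry level is admissible. Since $A$ is no longer outer, the recursion terminates, with $\Omega$ divided into singletons.

Write the recorded divisions as $C_k=C_k'\cup C_k''$, with weights $J_k$. For $v\in\mathbb R^\Omega$, define
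$$Q_p(v)=\sum_kJ_k\left[\frac{v(C_k')^2}{p(C_k')}+\frac{v(C_k'')^2}{p(C_k'')}-\frac{v(C_k)^2}{p(C_k)}\right].\tag{3}$$
Extend this formula to all positive mass vectors by using the weights of the normalized vector.

**Lemma 3.** *The form $Q_p$ does not depend on how ties are broken, and it is the Hessian of a $C^2$ function on $(0,\infty)^\Omega$.*

The proof is in the Appendix.

Let $\eta_k$ be a function of mean zero and norm one in $L^2(p)$ that is constant on $C_k'$, constant on $C_k''$, and zero elsewhere. The $\eta_k$ form an orthonormal basis of the functions of mean zero. In this notation,
$$Q_p(v)=\sum_kJ_k\langle v/p,\eta_k\rangle^2.$$
The number $d_k(A)=\langle\mathbf 1_A,\eta_k\rangle^2$ is the part of the variance of $\mathbf 1_A$ explained by division $k$.

**Lemma 4.** *For every side $A$, $\ \sum_kd_k(A)/J_k\le\lambda_A$.*

**Proof of Lemma 4.** Take a frame in the recursion and a side $A$ that cuts none of its blocks. Let $R$ be the sum of $d_k(A)/J_k$ over the divisions recorded at this frame and its descendants, divided by $p(C)$. We show, by induction on the number of outer sides, that
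$$\Xi_A(\ell)+(1-\ell)R\le\lambda_A\quad\text{at every admissible }\ell.\tag{4}$$

If $A$ does not cut $C$, then $R=0$ and $\Xi_A=\Phi_A\le\lambda_A$. If $A$ cuts $C$, it is outer, and by Lemma 2(b) it suffices to prove (4) at $\ell^*$.

Let $A_0$ be the side chosen at $\ell^*$. By (2), there is $S\in\{A_0,A_0^c\}$ such that $\mathbf 1_A$ is constant on $S^c$. Then $S$ meets $C$, and $A$ cuts no block of $\mathcal B_S$. Divisions within $C\cap S^c$ contribute nothing to $R$.

The division made by $A_0$, if there is one, has weight $J(\ell^*)$. By the law of total variance under $P_{\ell^*}$, its contribution to $(1-\ell^*)R$, added to $\Xi_A(\ell^*)$, equals the value of $\Xi_A$ for $\mathcal B_S$ at the entry level. Hence the left side of (4) equals the same expression for $\mathcal B_S$ at that level, and the induction hypothesis applies.

The same identity at the start of the recursion writes $\sum_kd_k(A)/J_k$ as the left side of (4) for one of the first two frames. □

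**Step 3.** *The candidate.* By Lemma 3, there is a function $H$ on the relative interior of the simplex with Hessian $-Q$. The weights lie in $(0,K]$, where $K=1/(4\min_A\lambda_A)$. So $H$ is concave and $H+K\sum_\omega p_\omega\log p_\omega$ is convex. It follows that $H$ is bounded.

A bounded concave function on the relative interior of a simplex has a continuous concave extension to the whole simplex (Rockafellar, 1970, Theorem 10.3). Take this extension, and subtract an affine function so that $H$ vanishes at the vertices.

For $v$ with $v(\Omega)=0$, the Cauchy–Schwarz inequality and Lemma 4 give
$$v(A)^2=\langle\mathbf 1_A,v/p\rangle^2\le\lambda_AQ_p(v).$$
Therefore
$$H(p)+\frac{p(A)^2}{2\lambda_A}\ \text{ is concave for every side }A.\tag{5}$$
The numbers $p(A)$ determine $p$, because every singleton is the center of a frame. Averaging (5) over the sides thus shows that $H$ is strictly concave.

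Define $W(y)=\max_p\{p\cdot y+H(p)\}$, and for now let $p(y)$ denote the maximizer. Then $W$ is $C^1$, $\nabla W=p$, and $W(y)\ge\max_\omega y_\omega$.

*Upper bound.* For a side $A$, the function $s\mapsto W(y+s\mathbf 1_A)-\lambda_As^2/2$ is the maximum over $p$ of
$$\Big[p\cdot y+H(p)+\frac{p(A)^2}{2\lambda_A}\Big]-\frac{(p(A)-\lambda_As)^2}{2\lambda_A}.$$
By (5) this expression is jointly concave in $(p,s)$, so its maximum is concave in $s$. If $A_e$ is empty or equal to $\Omega$, then $W$ is affine along $\mathbf 1_{A_e}$. Hence every mollification of $W$ has second derivative at most $\lambda_e$ along $\mathbf 1_{A_e}$, for every $e$.

The mollifications have bounded gradients and converge uniformly to $W$. By Itô's formula,
$$M(t)=W(Y(t))-\sum_ec_eT_e(t)$$
is a supermartingale under every policy. Optional stopping applies because $W$ is Lipschitz and $\mathbb E\tau<\infty$. Thus $V\le W$.

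*Existence.* The indices are bounded continuous functions of $y$. For $h>0$, consider the allocation that studies, throughout $[jh,(j+1)h)$, an attribute whose index is highest at time $jh$. The study times are 1-Lipschitz, so the laws of $(X,T)$ are tight. Take a weak limit as $h\to0$.

Uniform bounds on fourth moments preserve the martingale and covariation requirements. The functional $\sum_e\int_0^t(\max_fI_f-I_e)\,dT_e$ is continuous under locally uniform convergence and tends to zero in probability. So the limit studies only attributes of highest index.

*Attainment.* Let $O$ be the open set on which $p(y)$ is strictly positive. By the inverse function theorem, $p$ is $C^1$ on $O$. Its derivative in a direction $\psi$ is $p\sum_k\langle\psi,\eta_k\rangle\eta_k/J_k$.

Suppose $e$ has the highest index, $J$. Then $\lambda_e=\lambda_{A_e}$, and by Lemma 3 we may start the recursion with $A_e$. In that case $\mathbf 1_{A_e}-p(A_e)$ is proportional to the first basis function. Writing $\partial_e$ for the derivative along $\mathbf 1_{A_e}$, we obtain
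$$\partial_ep_\omega=\frac{p_\omega\,(\mathbf 1_{A_e}(\omega)-p(A_e))}{J},\qquad\partial_e^2W=\lambda_e.\tag{6}$$

Fix $y\in O$ and an allocation that studies only attributes of highest index. Let $\zeta$ be the exit time of $Y$ from $O$. By (6), $M(t\wedge\zeta)$ is a martingale. Since $W$ is Lipschitz, there is a constant $K'$ with
$$\min_ec_e\cdot\mathbb E(t\wedge\zeta)\le K'\sqrt{\mathbb E(t\wedge\zeta)}.$$
Hence $\mathbb E\zeta<\infty$.

We claim that $p(Y(\zeta))$ is a vertex. If $y_\omega$ is shifted by $\varepsilon$ while $(X,T)$ is held fixed, $M$ becomes a supermartingale. Taking difference quotients with both signs of $\varepsilon$ shows that $p_\omega(Y(t\wedge\zeta))$ is a martingale.

Because $p$ is $C^1$ on $O$, the continuous local martingale $p_\omega(Y)-\sum_e\int\partial_ep_\omega\,dX_e$ has zero quadratic variation before $\zeta$, and so is constant. Thus, before $\zeta$,
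$$dp_\omega=p_\omega\sum_e\frac{\mathbf 1_{A_e}(\omega)-p(A_e)}{J}\,dX_e.\tag{7}$$
On the event that $p(Y(\zeta))$ is not a vertex, the highest index $J$ is continuous and positive on $[0,\zeta]$. Each $p_\omega$ is then a stochastic exponential whose driving martingale has finite quadratic variation. So every $p_\omega(Y(\zeta))$ is positive, which contradicts the definition of $\zeta$.

At the vertex $\omega$, $W$ equals $Y_\omega$. Committing at $\zeta$ therefore earns $W(y)$, and it chooses $\omega$ with probability $p_\omega(y)$. In particular, $V=W$ on $O$.

*The remaining states.* The function $V$ is convex, lies below $W$, and equals $W$ on $O$. So it lies above every tangent plane of $W$ at a point of $O$. Each strictly positive $p$ is the maximizer at $y=-\nabla H(p)$, and the tangent plane there is $y'\mapsto p\cdot y'+H(p)$. Continuity of $H$ gives $V=W$ everywhere, which proves (i).

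Finally, suppose $p(y)$ has support $\Omega'\ne\Omega$. If $\Omega'$ is a singleton, immediate commitment earns $W(y)$. Otherwise, let $V'$ be the value of the problem restricted to $\Omega'$.

This problem satisfies our assumptions. To check Condition 1, take $F,F',A,D$ as in that condition, with $D\ne\Omega'\setminus A$; the excluded case is trivial. These are restrictions of sides of $\Omega$ with the same costs. For each of the pairs $(F,F')$, $(F,A)$, $(F',A)$ and $(D,A)$, three of the four intersections of the two sides and their complements meet $\Omega'$. By (2), the fourth is empty in $\Omega$. So the original sides stand in the same relations, and the inequality is inherited.

Now lower the values of all options outside $\Omega'$ by $N$. By (i), the value remains $V(y)$. The payoff of any policy is at most $\max_\omega y_\omega+K'\sqrt{\mathbb E\tau}-\min_ec_e\,\mathbb E\tau$. Hence nearly optimal policies have $\mathbb E\tau$, and therefore $\mathbb E|X(\tau)|^2$, bounded uniformly in $N$. Their gain from the options outside $\Omega'$ vanishes as $N\to\infty$, so $V'(y)=V(y)$.

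Since $V'\le V$ everywhere, the two gradients agree at $y$. The gradient of $V'$ is thus strictly positive on $\Omega'$, and the attainment argument applies to the restricted problem. This proves (ii). ■

### 3.4 Dynamics

The function $H$ is needed only to find the initial probabilities. After that, (1) and (7) describe the policy.

**Corollary 1.** *Under the assumptions of Theorem 1, the choice probabilities follow (7) along every index policy. Each option retained at the start keeps a positive probability until the moment of commitment.*

According to (7), news about the attribute being studied moves probability between its two sides and preserves the odds within each side. This gives the thresholds in Section 3.1. When the first category has probability $P$, arm 1 has probability $7P/12$ and the second category has probability $3(1-P)/4$. The ties occur at $7P/12=1-P$ and at $3(1-P)/4=P$.

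## 4 Search for new families of arms

A *family* is a finite nonempty set of arms, with attributes and initial values. We assume that each family, together with an outside option that has no attributes, satisfies the assumptions of Theorem 1. Different families share no attributes.

The decision maker starts with one family and has finitely many ways to search, such as different fields or intensities. Method $m$ is instantaneous and costs $\gamma_m>0$. It brings a family drawn independently from a fixed distribution with finite support. All arms found so far can be studied or chosen at any time, and quitting yields zero. Policies must have finite expected total cost.

Let $V_b(y;z)$ be the value from Theorem 1 for family $b$ with an outside option worth $z$, and put $G_b=V_b-z$. By part (i), $G_b$ is nonnegative, convex and nonincreasing in $z$. It tends to $0$ as $z\to\infty$ and to $\infty$ as $z\to-\infty$. The *search index* $z_m$ is therefore uniquely defined by
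$$\mathbb E_m\,G_b(y^b;z_m)=\gamma_m,$$
where the expectation is over the new family $b$ and its initial values $y^b$. Let $z^*=\max\{0,\max_mz_m\}$.

**Theorem 2.** *In this stationary environment, the following policy is optimal. Apply an index policy to the newest family, with an outside option worth $z^*$. If it selects that option, quit when $z^*=0$, and otherwise search by a method with index $z^*$.*

**Proof.** Let $U=z^*+\sum_bG_b(Y^b;z^*)$, where the sum is over the families found so far. Then $U$ is at least the payoff from quitting or from committing to any arm.

Between searches, $U$ minus accumulated costs is a supermartingale, by the upper bound in Step 3. A search by method $m$ changes it in expectation by $\mathbb E_mG_b(y^b;z^*)-\gamma_m\le0$. Its volatility and jumps are bounded, and the expected study time and number of searches are finite. Optional stopping bounds every policy's payoff by $V_{b_0}(y;z^*)$, where $b_0$ is the initial family.

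By Theorem 1, the stated policy attains this bound if selecting the outside option yields $z^*$. That is clear when $z^*=0$. Otherwise, let $\rho$ be the probability that a new family is abandoned. We have $\rho<1$, since otherwise $\mathbb E_mG_b=0$. So expected total cost is finite. The payoff $u$ from searching satisfies
$$u=-\gamma_m+\mathbb E_mV_b(y^b;z^*)+\rho(u-z^*)=z^*+\rho(u-z^*),$$
and hence $u=z^*$. ■

Search thus replaces the existing arms, as in Proposition 1 of Fershtman and Pavan (2019). Here the search index also enters the probabilities in (1), and through them the choice of which attribute to study.

## 5 Discounting

Return to a fixed set of options, and let attributes combine multiplicatively. Option $\omega$ is worth $\exp(Y_\omega)$, where
$$Y=y+\sum_e\big(X_e-\tfrac12\sigma_e^2T_e\big)\mathbf 1_{A_e},$$
so values are martingales. There are no flow costs, and payoffs are discounted at rate $r>0$. Any stopping time is allowed, and never committing yields zero.

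**Proposition 1.** *Suppose the costs $\lambda_e=2r/\sigma_e^2$ satisfy Condition 1. Then $\log V$ is continuously differentiable. With $p=\nabla\log V$, an index policy exists and every index policy is optimal.*

The proof is in the Appendix.

## 6 Concluding remarks

With nested Brownian attributes and Condition 1, an exact index rule survives both correlation and irreversible choice. The index of an attribute depends on the rest of the problem only through the probability that the final choice has that attribute.

The proof uses nesting, constant volatility and Condition 1, and Theorem 2 also uses stationarity. We make no claim for attributes that cross, for arbitrary costs on arbitrary hierarchies, or for search technologies that deteriorate.

## Appendix

**Proof of Lemma 1.** On $(0,1/2)$, let $g(u)=(1-u)/(1-2u)$ and $f(u)=ug(u)$. Since $g$ is strictly increasing, $f$ is strictly superadditive. The derivative of $\log(u(1-u))$ is $1/f(u)$ for $u<1/2$, and $-1/f(1-u)$ for $u>1/2$.

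Let $D$ be a block of highest cost and write $s=\pi_D$. For $B\ne D$, equality of the indices gives $(s-\pi_B)(1-s-\pi_B)\ge0$. Since $s+\pi_B<1$, we get $\pi_B\le s$ and $\pi_B<1/2$. Thus $\pi_B$ must be the smaller root $\pi_B(s)$ of
$$\pi(1-\pi)=(\lambda_B/\lambda_D)\,s(1-s).$$
Let $L(s)=s+\sum_{B\ne D}\pi_B(s)$. This function is continuous, with $L(0+)=0$ and $L(s)\ge s$. Wherever $L<1$, the roots are below $1/2$ and smooth, and $d\pi_B=f(\pi_B)\,d\log J$.

Take $s$ with $\ell=L(s)<1$. If $s\le1/2$, then $L'\ge1$. If $s>1/2$, put $u=1-s$. Then $d\log J/ds=-1/f(u)$ and $\sum_{B\ne D}\pi_B=u-(1-\ell)$, so
$$f(u)L'=f(u)-\sum_{B\ne D}f(\pi_B)\ \ge\ (1-\ell)g(u)\ \ge\ f(1-\ell)>0.\tag{8}$$
Both weak inequalities are strict if there are at least two blocks.

So $L'>0$ wherever $L<1$. The set $\{L<1\}$ is therefore an initial interval, which $L$ maps diffeomorphically onto $(0,1)$. This proves existence, uniqueness, smoothness and (c).

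Suppose $s<1/2$. All shares increase, and $\ell/J=\sum_B\lambda_B/(1-\pi_B)$, which gives (a). For (b), note that $J$ strictly increases. If $\ell\ge1/2$, then $\ell(1-\ell)$ decreases. If $\ell<1/2$, then
$$\frac{d\log(\ell(1-\ell))}{d\log J}=\frac{\sum_Bf(\pi_B)}{f(\ell)}\le1,$$
strictly if there are at least two blocks.

Suppose $s>1/2$. Then $\ell/J$ and $\pi_D/(1-\ell)$ increase. For $B\ne D$, (8) gives
$$\frac{d}{ds}\log\frac{\pi_B}{1-\ell}=\frac{L'}{1-\ell}-\frac{g(\pi_B)}{f(u)}\ge0.$$
It also gives
$$\frac{d}{ds}\log\Lambda_{\mathcal B}=\frac1{f(u)}-\frac{L'}{f(1-\ell)}\le0,$$
strictly if there are at least two blocks. □

**Proof of Lemma 2.** Let $\mathcal F$ and $\mathcal G$ be the collections of blocks inside $A$ and inside $A^c$. Denote their total shares by $\pi_{\mathcal F}$ and $\pi_{\mathcal G}$. Put
$$\alpha=\pi_{\mathcal F}(1-\pi_{\mathcal F})/J,\qquad\beta=\pi_{\mathcal G}(1-\pi_{\mathcal G})/J.$$
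By uniqueness in Lemma 1, $\alpha=\Lambda_{\mathcal F}(\pi_{\mathcal F})$ if $\mathcal F$ is nonempty. If $\mathcal F$ has at most one block, $\alpha$ is constant. The same statements hold for $\beta$. Expanding $P_\ell(A)=\pi_{\mathcal F}+\theta(1-\ell)$ gives
$$\begin{aligned}\Xi_A&=(1-\theta)\alpha+\theta\beta-\theta(1-\theta)\Lambda_{\mathcal B},\\ \Phi_A&=(1-\theta)\alpha+\theta\beta+\theta(1-\theta)\Lambda_{\mathcal B}\,\frac{1-\ell}{\ell}.\end{aligned}\tag{9}$$
The statement is symmetric in $A$ and $A^c$, so assume that the block $D$ of Lemma 1(c) lies in $A^c$. Call a level *exceptional* if $\pi_D\ge1/2$ and $\mathcal F$ has at least two blocks. These levels form an interval $[\ell_0,1)$, where $\ell_0=1$ if there are none.

*Levels below $\ell_0$.* Here $\alpha$ and $\beta$ are nonincreasing. If $\pi_D<1/2$, this holds because all shares increase. Otherwise $\alpha$ is constant and $\pi_{\mathcal G}=\ell-\pi_{\mathcal F}$ increases.

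If $0<\theta<1$, (9) gives $\Phi_A'<0$ and $\Phi_A(0+)=\infty$. If $\theta=0$, then $A$ is a union of at least two blocks, so $\Phi_A=\alpha$ is strictly decreasing by Lemma 1(b)–(c). Likewise, $\Phi_A=\beta$ is strictly decreasing if $\theta=1$.

By Lemma 1(a), $\Lambda_{\mathcal B}'\ge-\ell/J\ge-1/J$. Hence, wherever $\Phi_A\le\lambda_A$,
$$(1-\ell)\,\Xi_A'\le\frac{(1-\ell)\theta(1-\theta)}{J}=\Phi_A-\Xi_A\le\lambda_A-\Xi_A.$$
This says that the ratio in (b) has a nonnegative derivative.

*Exceptional levels.* Write $a=P_\ell(A)$. Since $A^c\ne D$, we have $a<1-\pi_D\le1/2$. Hence $\Phi_A<\lambda_D$.

Take distinct blocks $F,F'\in\mathcal F$, and let $w=\pi_F+\pi_{F'}\le a<1/2$. Then $a(1-a)$ exceeds both $\pi_F(1-\pi_F)$ and $\pi_{F'}(1-\pi_{F'})$. The sum of these two numbers is at most $w-w^2/2$, which is less than $\frac32w(1-w)\le\frac32a(1-a)$. Thus
$$\max\{\lambda_F,\lambda_{F'},\tfrac23(\lambda_F+\lambda_{F'})\}<\Phi_A<\lambda_D.$$

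Condition 1 leaves two cases. In the first, $\Phi_A>\lambda_A$ on $[\ell_0,1)$, and hence on all of $(0,1)$. In the second, $\lambda_A\ge\lambda_D>\Phi_A$ on $[\ell_0,1)$, so any crossing lies below $\ell_0$. This proves the dichotomy and (a).

In the second case, at exceptional levels,
$$\frac{\lambda_A-\Xi_A}{1-\ell}=\frac{\lambda_A-\lambda_D}{1-\ell}+\frac1J\left[\Big(\frac{\pi_{\mathcal G}-\pi_D}{1-\ell}+1-\theta\Big)(\pi_D-a)+\theta(1-\theta)\right].$$
By Lemma 1, $J$ and $a$ decrease, while $\pi_D$ and $(\pi_{\mathcal G}-\pi_D)/(1-\ell)$ are nondecreasing. Every factor on the right is therefore nonnegative and nondecreasing, which completes (b). □

**Proof of Lemma 3.** For a frame $\mathcal B$, let $Q^{\mathcal B}_q$ be the sum in (3) over the divisions recorded from that frame onward. It is defined for those masses $q$ on the center for which some level is admissible. This set is open, because by Lemma 2 all the inequalities are strict at any higher level. If the center is a singleton, $Q^{\mathcal B}=0$.

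Treat the start of the recursion as an empty frame with center $\Omega$. In it, every side is outer, and the tied sides are those of highest index. We argue by induction on the number of outer sides.

*Ties.* Let $\mathcal T$ be the set of outer sides tied at $\ell^*$, and let $J^*$ be their index. Let $\mathcal P$ be the partition of $C$ that they generate. For $P\in\mathcal P$, let $\mathcal B(P)$ consist of the maximal members of $\mathcal B\cup\mathcal T$ that are disjoint from $P$. We claim that, whichever $A\in\mathcal T$ is chosen,
$$Q^{\mathcal B}_q(v)=J^*\Big[\sum_{P\in\mathcal P}\frac{v(P)^2}{q(P)}-\frac{v(C)^2}{q(C)}\Big]+\sum_{P\in\mathcal P}Q_q^{\mathcal B(P)}(v).\tag{10}$$

Consider a successor $\mathcal B_S$. If a member of $\mathcal T$ is not outer for $\mathcal B_S$, then it or its complement lies within $S^c$. It therefore affects neither the partition of $C\cap S$ nor the collections $\mathcal B(P)$ for $P\subseteq S$. The other members of $\mathcal T$ are exactly the outer sides of $\mathcal B_S$ that are tied at the entry level.

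If there are none, or if $C\cap S$ is a singleton, then $C\cap S\in\mathcal P$ and the successor contributes $Q^{\mathcal B(C\cap S)}$. Otherwise, by Lemma 2, its entry level is its least admissible level. By induction, (10) then holds for it with the same $J^*$. Adding the contributions of the successors to that of the division made by $A$, if any, proves (10). So tie-breaking is irrelevant.

*Integrability.* Call a symmetric matrix field *closed* if it is locally Lipschitz and $\partial_kQ_{ij}=\partial_jQ_{ik}$ almost everywhere. We show that $Q^{\mathcal B}$ is closed.

Fix $\bar q$, with tied set $\mathcal T$. Near $\bar q$, only members of $\mathcal T$ can be chosen, by Lemma 2 and continuity. If $A\in\mathcal T$ does not cut $C$, then $\ell_A$ is constant. If it does, Lemma 2(a) and the implicit function theorem make $\ell_A$ a smooth function of $\theta$. The weight is then a smooth function $j_A(\theta)$. At the start of the recursion, $j_A(\theta)=\theta(1-\theta)/\lambda_A$.

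The term that a cutting side $A$ contributes to (3) is
$$j_A(\theta)\,\frac{(v(A\cap C)-\theta v(C))^2}{q(C)\,\theta(1-\theta)}.$$
This is the Hessian of $q(C)\Psi(\theta)$, where $\Psi''=j_A(\theta)/(\theta(1-\theta))$. The fields of the successors are defined near $\bar q$ and are closed by induction. Adding them gives, for each $A\in\mathcal T$, a closed field $Q^{[A]}$ near $\bar q$.

At each nearby point, $Q^{\mathcal B}$ equals one of these fields. By (10), they all agree at $\bar q$. Since $\bar q$ was arbitrary, $Q^{\mathcal B}$ is continuous.

A continuous selection from finitely many Lipschitz fields is locally Lipschitz. Indeed, near any point it selects only fields that agree with it at that point, which bounds its difference quotients. Moreover, two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. So $Q^{\mathcal B}$ is closed.

In particular, $Q$ is closed on the convex set $(0,\infty)^\Omega$. By the Poincaré lemma it is the Jacobian of a $C^1$ map. Since $Q$ is symmetric, that map is a gradient. □

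**Proof of Proposition 1.** Keep the recursion, but replace each weight $J_k$ in (3) by $J_k/(1+J_k)$. The proof of Lemma 3 is unchanged. Construct $H$ from the new form as in Step 3, and put
$$w(y)=\max_p\{p\cdot y+H(p)\},\qquad W=\exp(w).$$
Since $\sum_kd_k(A)=p(A)(1-p(A))$, Lemma 4 gives
$$\sum_kd_k(A)\frac{1+J_k}{J_k}\le\lambda_A+p(A)(1-p(A)),$$
with equality for a side of highest index. Let $\chi''(u)=1/(\lambda_A+u(1-u))$. As in (5), $H(p)+\chi(p(A))$ is concave, and $H$ is strictly concave.

We can thus write $w(y+s\mathbf 1_A)=\max_{u\in[0,1]}\{su-\chi(u)+\kappa(u)\}$ with $\kappa$ concave. The maximizer $u(s)=\partial_sw$ is nondecreasing. The first-order conditions give $\chi'(u(s'))-\chi'(u(s))\le s'-s$ for $s'>s$. Hence $u$ is Lipschitz and $u'\le\lambda_A+u(1-u)$ almost everywhere. It follows that
$$\tfrac12\sigma_e^2(\partial_e^2-\partial_e)W\le rW$$
in the sense of distributions, with equality on $O$ for attributes of highest index.

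By mollification and Itô's formula, $M=\exp(-rt)W(Y)$ is a supermartingale under every policy. Under an index policy it is a local martingale until $\zeta$. It is bounded by a constant times $\sum_\omega\exp(Y_\omega-rt)$. Each summand tends to zero in mean, and some power of it greater than one is a supermartingale. So $M$ is uniformly integrable and vanishes at infinity.

Existence follows as in Step 3. Difference quotients now show that $Mp_\omega$ is a martingale until $\zeta$. Its volatility, relative to its value, is bounded while $J$ is bounded away from zero. As before, $p(Y(\zeta))$ is a vertex whenever $\zeta<\infty$. Thus $V\le W$ everywhere, and index policies attain $W$ on $O$.

The function $\log V$ is convex by Hölder's inequality, so the tangent-plane argument gives $\log V=w$ everywhere. Finally, once the values outside $\Omega'$ have been lowered by $N$ in logarithms, those options add at most $\sum_{\omega\notin\Omega'}\exp(y_\omega-N)$ to the value. The reduction to the support of $p(y)$ in Step 3 therefore applies. ■
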